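# None or Many: Spurious Local Maxima of $\ell^4$-based Dictionary Learning under Sparse Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse corruptions turn the expected $\ell^4$ objective for an orthogonal dictionary $D$ into $\|W^*D\|_4^4+\lambda\|W\|_4^4$, where $\lambda$ is proportional to the fourth cumulant of the corruption. We ask whether a local maximizer over the orthogonal group can be partly right, and how few atoms it can then miss. If $\lambda$ is negative and above an absolute constant, no local maximizer misses an atom, for any dictionary in any dimension. If $0<\lambda\le1$ and $D$ has coherence $\mu=o(n^{-1/4})$, every local maximizer misses either no atom or at least $(1-o(1))\sqrt{2/\lambda}/\mu$ of them. The Walsh–Hadamard dictionary attains this bound, constant included. For a random dictionary the lower bound rises to order $(n^2/\lambda)^{1/3}$, and the exponent $2/3$ is exact over Stiefel manifolds. The orthogonality constraint thus corrects polynomially many arbitrarily wrong columns.

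## 1 Introduction

Orthogonal dictionary learning seeks a matrix $D\in\mathsf O(n)$, whose columns $d_i$ are called *atoms*, from samples $Y=DX_o\in\mathbb R^{n\times p}$. In the usual model the entries of $X_o$ are independent, standard Gaussian with probability $\theta\in(0,1)$, and zero otherwise. Zhai et al. (2020a) estimate $D$ by maximizing $\|W^*Y\|_4^4$ over $\mathsf O(n)$ with the matching, stretching, and projection (MSP) algorithm.

Zhai et al. (2020b) extend this program to the Stiefel manifold $\mathsf{St}(n,r)$ of $r$ orthonormal columns. They also consider *sparse corruptions*, which add $\sigma$ or $-\sigma$ to each entry of $Y$, independently and with probability $\beta/2$ each. By their Proposition 3.5, the expected objective is then, up to a positive factor and an additive constant,

$$F(W)=\|W^*D\|_4^4+\lambda\|W\|_4^4,\qquad \lambda=\frac{\sigma^4\beta(1-3\beta)}{3\theta(1-\theta)}.\tag{1}$$

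They argue that the first term governs the landscape when $|\lambda|$ is small. But the second term is the objective of a rival dictionary, the basis of *pixels* $e_1,\dots,e_n$. For $\lambda>0$ each column has two bases to choose from, which raises a question:

> *Can a local maximizer of $F$ be partly right? If it misses an atom, how many must it miss?*

**Related Works.** For $\lambda=0$, Zhai et al. (2020a) conjectured that all local maximizers are global. Boumal (2024) proved this, and Jin (2026) gave an independent proof with an explicit ascent direction. These are the closest results to ours, and Lemma B.2 adapts Jin's computation. The curvature at a flat saddle is only of order $1/n$, so perturbing these results does not reach constant $\lambda$.

Other work shows that a good optimizer or decomposition survives noise (Gribonval et al., 2015; Auddy & Yuan, 2020), or gives spectral algorithms that tolerate small constant errors (Schramm & Steurer, 2017). It does not describe the remaining local optima. Ge & Ma (2017) and Qu et al. (2019) study overcomplete quartics on the sphere, where there is only one column. The scale $1/\mu$, and Dirac combs as extremal examples, are familiar from the uncertainty principles of Donoho & Stark (1989) and Elad & Bruckstein (2002).

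**Our Contributions.** First, we show that the sign of $\lambda$ decides whether spurious local maximizers exist at small constant corruption strength. Second, we find the least number of atoms that a spurious maximizer can miss, in the worst case over incoherent dictionaries, throughout the range $0<\lambda<1$. Third, we show that random dictionaries do polynomially better. Table 1 collects the results.

| Dictionary | Corruption | Domain | Atoms missed by a spurious maximizer |
|---|---|---|---|
| Arbitrary | $-c_0\le\lambda\le0$ | $\mathsf O(n)$ | no such maximizer exists |
| $\mu=o(n^{-1/4})$ | $0<\lambda\le1$ | $\mathsf O(n)$ | at least $(1-o(1))\sqrt{2/\lambda}/\mu$, sharp |
| Random | $0<\lambda\le1$ | $\mathsf O(n)$ | at least $c(n^2/\lambda)^{1/3}$ |
| Random | fixed $\lambda\in(0,1]$ | all $\mathsf{St}(n,r)$ | minimum $n^{2/3}$, up to logarithms |

Table 1: Spurious local maximizers of $F$.

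## 2 Atoms versus Pixels

### 2.1 Spurious Points

We write $\|\cdot\|_q$ for entrywise norms, $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $U^{\circ q}$ for entrywise powers. The *coherence* is $\mu=\|D\|_\infty$, and $\lambda_-=\max(-\lambda,0)$. The letters $c,C$ denote positive absolute constants.

A matrix $W\in\mathsf{St}(n,r)$ *recovers* $d_i$ if one of its columns satisfies $\langle d_i,w_j\rangle^2\ge3/4$. A column that recovers no atom is *false*. Let $k=k(W)$ be the number of missed atoms and $t$ the number of false columns, so that $k=t+n-r$. We call $W$ *spurious* if $t\ge1$.

Equation 1 only uses the additivity of fourth cumulants. It therefore holds on every $\mathsf{St}(n,r)$ and for any centered i.i.d. entrywise corruption with fourth cumulant $\kappa$, with $\lambda=\kappa/(3\theta(1-\theta))$. Gaussian noise and Gaussian outliers change only the additive constant.

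### 2.2 Optimality Conditions

Let $A=D^*W$, with columns $a_j$, and put

$$P=A^{\circ2},\qquad R=W^{\circ2},\qquad V=D^*W^{\circ3},\qquad G=A^{\circ3}+\lambda V.$$

We call $W$ a *second-order point* if $G=A\Lambda$ for a symmetric $\Lambda$ and

$$3\langle P,\Delta^{\circ2}\rangle+3\lambda\langle R,(D\Delta)^{\circ2}\rangle\le\operatorname{tr}(\Delta\Lambda\Delta^*)\quad\text{whenever }A^*\Delta\text{ is skew-symmetric}.\tag{2}$$

Every local maximizer is a second-order point. If $G=A\Lambda$ and equation 2 is strict for $\Delta\neq0$, then $W$ is a strict local maximizer.

For example, take $r=1$ and a Hadamard dictionary. At a pixel, the left side of equation 2 minus the right side is $(2/n-\lambda)\|\Delta\|^2$. On the sphere, then, every pixel is a local maximizer once $\lambda>2/n$.

We relabel and change signs so that $w_j$ recovers $d_j$, with $A_{jj}>0$, for $j\in M=\{1,\dots,n-k\}$. Let $S$ index the other $k$ rows of $A$ and $T$ its other $t$ columns. One set subscript selects columns, and two select a block. Let $\tilde A$ be $A$ with the entries $A_{jj}$, $j\in M$, set to zero. Define

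$$\delta_j=1-A_{jj}^2\ \ (j\in M),\qquad \alpha=\|\tilde A\|_\infty,\qquad \nu_j=\|w_j\|_4,\qquad \nu=\max_j\nu_j,$$

$$x=\|A_T\|_4^4,\qquad y=\|W_T\|_4^4,\qquad z=x+|\lambda|y.$$

Thus $\sqrt{\delta_j}$ is the sine of the angle between $w_j$ and $d_j$.

## 3 Landscape of $\ell^4$-Norm Maximization under Corruptions

### 3.1 The Sign of the Cumulant

**Theorem 3.1 (No Spurious Points for Negative Cumulant)** There is an absolute constant $c_0>0$ such that, for every $n$, every $D\in\mathsf O(n)$ and every $\lambda\in[-c_0,0]$, each second-order point of $F$ on $\mathsf O(n)$ recovers all atoms, with $\sqrt{\delta_j}\le2|\lambda|^{1/3}$.

**Proof** Given in Appendix A.1. ∎

**Proposition 3.2 (Spurious Points for Positive Cumulant)** If $C(n\mu^4)^{1/3}\le\lambda\le1$, then $F$ has a local maximizer on $\mathsf O(n)$ that misses every atom.

**Proof** Given in Appendix A.2. ∎

Consider an incoherent dictionary in high dimension and a small fixed $\sigma$. Corrupting a fixed fraction $0<\beta<1/3$ of the entries creates spurious maximizers, while corrupting a fraction $\beta\ge1/3$ creates none.

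Further corruption can even remove them. Adding an independent random sign times $\zeta$ to every entry lowers $\lambda$ by $2\zeta^4/(3\theta(1-\theta))$. To land in $[-c_0,0]$, one needs to know $\lambda$ only to constant accuracy.

### 3.2 The Number of Missed Atoms

**Theorem 3.3 (None or Many)** For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. If $n\mu^4\le c_\varepsilon$ and $0<\lambda\le1$, then every second-order point of $F$ on $\mathsf O(n)$ satisfies

$$k=0\qquad\text{or}\qquad k\ge\frac{1-\varepsilon}{\mu}\sqrt{\frac2\lambda}.\tag{3}$$

In the first case, $\sum_j\delta_j^3\le C\lambda^2n\mu^4$.

**Proof** Given in Appendix A.3. ∎

Let $H_n$ be the normalized Walsh–Hadamard matrix, a Kronecker power of $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. Its coherence is $n^{-1/2}$.

**Theorem 3.4 (Sharpness)** Let $D=H_n$ and $0<\lambda<1$. For every power of two $k$ with $\sqrt{2n/\lambda}<k\le n$, the function $F$ has a strict local maximizer on $\mathsf O(n)$ that misses exactly $k$ atoms. It consists of $n-k$ atoms and $k$ Dirac combs.

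**Proof** Given in Appendix A.4. ∎

Taking $\lambda$ just above $2n/k^2$ shows that the constant in equation 3 is optimal. For other $\lambda\in(2/n,1)$ the two theorems agree up to rounding to a power of two. At $k=n$ they show that spurious maximizers for $H_n$ first appear at $\lambda=(2+o(1))/n$.

The reason for the gap is that the recovered columns confine the false ones to nearly the span of the missed atoms. Inside this span the clean objective has an ascent direction of curvature about $2/k$ or more. The corruption can hold a column $w$ in place only with strength $\lambda\|w\|_4^4$, which on this span is at most $\lambda k\mu^2$.

## 4 Random Dictionaries and Error Correction

### 4.1 The Exponent $2/3$

Dirac combs are sparse in both bases, and a random dictionary has no such vectors.

**Theorem 4.1 (Random Dictionaries)** Let $D$ be Haar distributed on $\mathsf O(n)$. With probability $1-o(1)$, the following hold for all $\lambda\in(0,1]$ simultaneously.

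1. Every spurious second-order point on $\mathsf O(n)$ has $k\ge c(n^2/\lambda)^{1/3}$.
2. Every spurious second-order point on any $\mathsf{St}(n,r)$ has $k\ge c\,(n^2/(\lambda\ln^2n))^{1/3}$.

**Proof** Given in Appendix A.5. ∎

**Theorem 4.2 (Sharpness of the Exponent)** Fix $\lambda\in(0,1]$, let $D$ be Haar distributed, and let $k=\lceil n^{2/3}\ln^2n\rceil$. With probability $1-o(1)$, the function $F$ has a local maximizer on $\mathsf{St}(n,n-k+1)$ with $n-k$ recovered atoms and one false column.

**Proof** Given in Appendix A.6. ∎

### 4.2 Correcting Wrong Columns

**Proposition 4.3 (Missed Atoms along an Ascent)** Let $0\le\lambda<1$ and $W_0,W\in\mathsf O(n)$. If $\|W_0^*D\|_4^4\ge n-k_0$ and $F(W)\ge F(W_0)$, then $k(W)\le4(k_0+2n\mu^2)/(1-\lambda)$.

**Proof** Given in Appendix A.7. ∎

Fix $\lambda\in(0,1)$, and let $W_0$ consist of $n-k_0$ atoms and $k_0$ adversarially chosen columns. If the bound above is below the gap, every second-order point reached by ascent from $W_0$ recovers the whole dictionary. This allows $k_0$ of order $\sqrt n$ for Hadamard and cosine dictionaries, and of order $n^{2/3}$ for random ones.

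## 5 Conclusion and Discussions

For an incoherent dictionary and $-c_0\le\lambda\le1$, a local maximizer of the corrupted objective over $\mathsf O(n)$ cannot miss just a few atoms. This is a benefit of learning all atoms jointly, beyond speed.

Our results concern the expected objective. For fixed $n$ and $p\to\infty$, the normalized empirical objective converges almost surely in its coefficients. Limits of its local maximizers are therefore second-order points, and the maximizers we construct persist. We give no bound on the required $p$, and we do not claim that the non-spurious maximizers are unique.

Two questions remain open. We have not computed $c_0$, although $D=I$ shows that $c_0<1$. Also, Theorem 4.2 uses $r<n$, so for random dictionaries on $\mathsf O(n)$ itself the exponent $2/3$ is proved only as a lower bound.

## A Proofs of Sections 3 and 4

The lemmas used here are proved in Appendix B, which does not depend on this appendix. In a *sequence* of points, all of $n,r,D,\lambda,W$ may vary, and $o(1)$ terms are uniform in the row and column indices.

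### A.1 Proof of Theorem 3.1

If no $c_0$ exists, there is a sequence of spurious second-order points on $\mathsf O(n)$ with $\lambda\le0$ and $\lambda\to0$. Lemmas B.4(a) and B.5 give

$$z\le x+2|\lambda|y\le12|\lambda|\sqrt{xy}+o(z)\le6\sqrt{|\lambda|}\,z+o(z).$$

This is impossible because $z>0$. For the accuracy, Lemma B.2 at the entry $(j,j)$ gives $\frac94\delta_j^2\le8|\lambda|\sqrt{\delta_j}$. ∎

### A.2 Proof of Proposition 3.2

Let $W\in\mathsf O(n)$ with $\eta=\|W-I\|_F\le1/2$. By Lemma B.1(b),

$$F(W)-F(I)\le-\lambda\eta^2+16(\sqrt n\mu^2+\eta^3)\eta.$$

For $C$ large this is negative at $\eta=\sqrt\lambda/8$. So $F$ has a local maximizer within that distance of $I$. There $\|A\|_\infty\le\mu+1/8$, and $\mu^4\le C^{-3}$, so no atom is recovered. ∎

### A.3 Proof of Theorem 3.3

Suppose the dichotomy fails for some $\varepsilon\in(0,1)$. Then there is a sequence of second-order points with $n\mu^4\to0$, $t=k\ge1$ and $\lambda k^2\mu^2\le2(1-\varepsilon)^2$. In particular $\lambda k\mu^2\le\sqrt2\mu\to0$, so Lemma B.6 applies.

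Each column of $D_SA_{ST}$ has norm at most $1$ and entries of magnitude at most $\mu\sqrt k$. Hence

$$4\le(2+o(1))\lambda\|D_SA_{ST}\|_4^4\le(2+o(1))\lambda k^2\mu^2,$$

a contradiction. The accuracy bound is Lemma B.3 with $T=\emptyset$. ∎

### A.4 Proof of Theorem 3.4

Put $h=n/k$, so that $D=H_h\otimes H_k$. Take $A=\operatorname{diag}(H_k,I_{n-k})$, where now $T$ denotes the first $k$ indices and $M$ the rest. Then $W_T=h^{-1/2}\mathbf 1\otimes I_k$ consists of Dirac combs with disjoint supports. Since $k\ge2$, exactly $k$ atoms are missed.

Every column of $A$ and of $W$ has constant magnitude on its support. So $G=A\Lambda$ with $\Lambda$ diagonal, equal to $1/k+\lambda/h$ on $T$ and to $1+\lambda/n$ on $M$.

Let $\Delta=A\Omega$ with $\Omega$ skew-symmetric, and subtract the right side of equation 2 from the left, column by column. A column $j\in M$ has $\Delta_{jj}=0$ and contributes $(2\lambda/n-1)\|\Omega e_j\|^2$. For $j\in T$, the vector $W_T\Omega_{Tj}$ vanishes on the support of $w_j$, because $\Omega_{jj}=0$. This column therefore contributes at most

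$$\frac3k\|\Omega_{Tj}\|^2+\frac{3\lambda}h\|\Omega_{Mj}\|^2-\Big(\frac1k+\frac\lambda h\Big)\|\Omega e_j\|^2.$$

The total is at most

$$-\Big(\frac\lambda h-\frac2k\Big)\|\Omega_{TT}\|_F^2-\Big(1-\frac{2\lambda}n\Big)\|\Omega_{MM}\|_F^2-\Big(1+\frac1k\Big)\Big(1-\frac{2\lambda}h\Big)\|\Omega_{MT}\|_F^2.$$

We have $\lambda k^2>2n$, and either $h\ge2$ or $M=\emptyset$. So the total is negative for every $\Omega\ne0$. ∎

### A.5 Proof of Theorem 4.1

Work on the event of Lemma B.7. Suppose that, for arbitrarily large $n$, some $D$ in this event has a spurious second-order point violating one of the two bounds.

Along this sequence, $\lambda k\mu^2=O(n^{-1/3}\ln n)$ and $n^2\mu^8=o(1/n)$. Lemmas B.6 and B.7 then give, after division by $t/k$,

$$1\le C\lambda\Big(\frac{k^3}{n^2}+\frac{k^3\ln^2n}{tn^2}+\frac kn\Big).$$

The last term is $o(1)$. In case 1 we have $t=k$, so the middle term is $o(1)$ as well. In case 2 we use $t\ge1$. Either way $1\le2Cc^3+o(1)$, which is false for small $c$. ∎

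### A.6 Proof of Theorem 4.2

Implied constants here may depend on $\lambda$. Put $\tau=n^{-1/3}\ln n$ and $u=D^*e_1$, and let $D'$ be $D$ without its first row.

**The false column.** With probability $1-o(1)$, at least $n/10$ indices satisfy $\sqrt n|u_i|\in[1,2]$. Sort them by magnitude and cut them into consecutive groups of size $k$. In some group $S$, the magnitudes agree within a factor $1+O(k/n)$. Let $M$ be the complement of $S$, let $u_S$ be $u$ with its entries in $M$ set to zero, and put

$$\rho=\|u_S\|\asymp n^{-1/6}\ln n,\qquad v=u_S/\rho.$$

Then $\|v^{\circ3}-v/k\|=O(1/n)$. Given $u$, the vector $D'v$ is rotation invariant. So with probability $1-o(1)$, both $\|D'v\|_\infty^2$ and $\mu^2$ are $O(\ln n/n)$.

A column $a$ of $A$ contributes $\lambda\langle u,a\rangle^4+g(a)$ to $F$, where $g(a)=\|a\|_4^4+\lambda\|D'a\|_4^4$. The function $g(a)-2\|a\|^2/k$ has gradient $O(\ln n/n)=O(\tau^3)$ at $v$. Its Hessian is $O(\tau^2)$ within distance $\tau$ of $v$. Hence

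$$|g(a)-g(v)|=O(\tau^4)\quad\text{for unit }a\text{ with }\|a-v\|\le\tau.\tag{4}$$

Let $A=[I_M+E,\,a]$ maximize $F$ over the part of $\mathsf{St}(n,n-k+1)$ where $\|E\|_F\le\tau$ and $\|a-v\|\le\tau$. It has $n-k$ recovered atoms and one false column. It remains to show that neither constraint is active.

**The first constraint.** Let $\eta=\|E\|_F$. Orthogonality gives $I_M^*a=-E^*a$. So the part of $a$ in $M$ has norm at most $\eta$, and $|\langle u,a\rangle|\le\rho+\eta$. Compare $A$ with $[I_M,v]$, using Lemma B.1(b) and equation 4:

$$0\le-\eta^2+O\big(\sqrt n\mu^2\eta+\rho^3\eta+\eta^4+\tau^4\big).$$

Therefore $\eta=O(\rho^3)=O(n^{-1/2}\ln^3n)=o(\tau)$.

**The second constraint.** Suppose $\|a-v\|=\tau$. Let $Q$ be the plane rotation taking $a_S/\|a_S\|$ to $v$. Its angle is $\phi=(1+o(1))\tau$, and it fixes $I_M$. Since $\|QE\|_F=\eta$ and $\|Qa-v\|\le2\eta$, the matrix $QA$ is feasible.

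Passing to $QA$ raises $\langle u,a\rangle=(1+o(1))\rho$ by $\rho\|a_S\|(1-\cos\phi)$. So $\lambda\langle u,a\rangle^4$ gains at least $\lambda\rho^4\tau^2\asymp n^{-4/3}\ln^6n$. The other terms lose less:

- $g(a)$ changes by $O(\tau^4)=O(n^{-4/3}\ln^4n)$.
- $\|I_M+E\|_4^4$ changes by at most $\eta^4$, since only rows in $S$ move.
- $\|D(I_M+E)\|_4^4$ changes by $O((\sqrt n\mu^2+\eta^3)\tau\eta)=O(n^{-4/3}\ln^5n)$, by Lemma B.1(b).

This contradicts the maximality of $A$. ∎

### A.7 Proof of Proposition 4.3

For a unit vector $w=Da$, let $f=\|w\|_4^4+\|a\|_4^4$ and $U=\operatorname{diag}(w^{\circ2})+D\operatorname{diag}(a^{\circ2})D^*$. Then $f=w^*Uw$, so $f^2\le\|U\|_F^2\le f+2\mu^2$. This gives $f\le1+2\mu^2$.

A false column has $\|a\|_4^4\le3/4$. Summing $\lambda f+(1-\lambda)\|a\|_4^4$ over the columns yields

$$n-k_0\le F(W_0)\le F(W)\le n+2n\mu^2-(1-\lambda)k(W)/4.\qquad∎$$

## B Related Lemmas and Inequalities

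Put $N=\tilde A^{\circ3}+\lambda V$, so that $G=N+\sum_{i\in M}A_{ii}^3e_ie_i^*$. At a second-order point both $A^*G$ and $GA^*$ are symmetric. Hence

$$A_{ii}^3A_{ij}=(A^*N-N^*A)_{ij}\qquad(i\in M,\ j\in T),\tag{5}$$

$$A_{jj}^3A_{ij}=(NA^*-AN^*)_{ij}\qquad(i\in S,\ j\in M).\tag{6}$$

The cubes on the left exceed $1/2$.

**Lemma B.1 (Elementary Bounds)**

(a) Suppose all rows and columns of $U$ have norm at most $1$. Then $\|U^{\circ2}\|\le1$, and $U^{\circ3}$ and its transpose have $\ell^q\to\ell^q$ norm at most $\|U\|_\infty$ for every $q\ge1$.

(b) Let $J$ consist of columns of $I$, let $U\in\{D,D^*\}$, and let $\eta=\|E\|_F$. The gradient of $E\mapsto\|U(J+E)\|_4^4$ has Frobenius norm at most $16(\sqrt n\mu^2+\eta^3)$. If $J+E$ has unit columns and $\eta\le1/2$, then $\|J+E\|_4^4\le\|J\|_4^4-\eta^2$.

**Proof** Part (a) is Schur's test, applied to the absolute row and column sums.

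In (b), the gradient has norm $4\|U(J+E)\|_6^3$, while $\|UJ\|_6^6\le n\mu^4$ and $\|UE\|_6\le\eta$. A unit vector $a$ with $s=\|a-e_j\|^2\le1/4$ has $\delta=1-a_j^2\in[\frac{15}{16}s,\frac14]$. So $\|a\|_4^4\le(1-\delta)^2+\delta^2\le1-s$. ∎

**Lemma B.2 (Pivot Inequality, after Jin (2026))** At a second-order point, fix $(i,j)$ and let $m=P_{ij}$. Put

$$\psi=\lambda\Big(\sum_{l\ne i}A_{lj}V_{lj}+\sum_{l\ne j}A_{il}V_{il}\Big)+6\lambda_-(1-m).$$

Then $\psi\le8|\lambda|\sqrt{1-m}$. If $m\ge1/3$, then $3m(1-m)^2\le\psi$. If $m\le2/5$ and $m$ is largest in its row and column of $P$, then $m\le\psi$.

**Proof** The first claim follows from $\|V\|\le1$ and Cauchy–Schwarz.

Take $\Delta=e_ie_j^*-a_je_i^*A$. Then $A^*\Delta$ is skew-symmetric and $\|\Delta\|_F^2\le2(1-m)$. Since $A\Lambda=G$,

$$\operatorname{tr}(\Delta\Lambda\Delta^*)=\sum_{l\ne i}A_{lj}G_{lj}+\sum_{l\ne j}A_{il}G_{il}.$$

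Let $s=\sum_{l\ne i}P_{lj}^2+\sum_{l\ne j}P_{il}^2$. Row $i$ and column $j$ alone give $\langle P,\Delta^{\circ2}\rangle\ge m(1-m)^2+ms$. So equation 2 implies

$$3m(1-m)^2+(3m-1)s\le\psi.$$

This proves the second claim, and also the third when $m\in[1/3,2/5]$. If $m\le1/3$ is largest in its row and column, then $s\le2m(1-m)$. The left side is then at least $m(1-m)(1+3m)\ge m$. ∎

**Lemma B.3 (Sixth Powers)** At a second-order point with $0\le\lambda\le1$, let $Z=(\sum_{j\in M}\delta_j^3)^{1/2}$. Then

$$Z\le\tfrac89\lambda\|W\|_6^3,\qquad\|W\|_6^6\le C(\|W_T\|_6^6+n\mu^4).$$

**Proof** Lemma B.2 at $(j,j)$ gives $\frac94\delta_j^{3/2}\le\lambda(\|Ve_j\|+\|V^*e_j\|)$. Taking $\ell^2$ norms over $j\in M$ gives $\frac94Z\le2\lambda\|V\|_F=2\lambda\|W\|_6^3$.

For $j\in M$ we have $\|w_j-A_{jj}d_j\|=\sqrt{\delta_j}$. Hence

$$\|W\|_6\le\|W_T\|_6+\|D\|_6+Z^{1/3}.$$

The last term is at most $(8/9)^{1/3}\|W\|_6$ and can be moved to the left. Finally, $\|D\|_6^6\le n\mu^4$. ∎

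Call a sequence of second-order points *separated* if $\alpha\to0$, $\max_{j\in M}\delta_j\to0$ and $|\lambda|\nu\to0$.

**Lemma B.4 (Separation)** A sequence of second-order points is separated in either of the following cases:

(a) $\lambda\to0$;

(b) $0\le\lambda\le1$, $n\mu^4\to0$ and $k\mu^2\to0$.

**Proof** (a) Here $\psi\le o(1)$ at every entry. By Lemma B.2, every entry of $P$ that is at least $2/5$ equals $1-o(1)$. So $\max\delta_j\to0$, and eventually $\alpha^2<2/5$.

Consider an entry of $\tilde A^{\circ 2}$ equal to $\alpha^2$. If its row or column index is in $M$, it is at most $\max\delta_j$. Otherwise it lies in $S\times T$ and is largest in its row and column of $P$, so it is at most $\psi$. Thus $\alpha\to0$. Also $|\lambda|\nu\le|\lambda|\to0$.

(b) We have $|V_{il}|\le\mu\|w_l\|_3^3$. This is at most $\mu$ for $l\in T$, and at most $4\mu(\mu+\delta_l^{3/2})$ for $l\in M$. Lemma B.3 gives $Z^2\le C(t+n\mu^4)$, so

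$$\|V^*e_i\|^2\le C\mu^2(t+n\mu^2+Z^2)=o(1).$$

Since $\sum_lA_{lj}V_{lj}=\nu_j^4$, it follows that $\psi\le\nu_j^4+o(1)$ at every entry $(i,j)$.

Splitting off the component of $w_j$ along $d_i$ gives $\nu_j\le\sqrt\mu+\sqrt{1-P_{ij}}$. An entry $m\ge2/5$ therefore satisfies $\frac65(1-m)^2\le(1-m)^2+o(1)$. Again $\max\delta_j\to0$, and eventually $\alpha^2<2/5$. It follows that $\nu_j=o(1)$ on $M$, and that $\|N_M\|=o(1)$ by Lemma B.1(a).

Now let $j\in T$. Equation 5 and Bessel's inequality give

$$\|A_{Mj}\|\le\|a_j^{\circ3}\|+\|W_M^*w_j^{\circ3}\|+o(1)\le\alpha^2+\sqrt{\nu_j^6-\nu_j^8}+o(1)\le\alpha^2+\tfrac25\nu_j+o(1).$$

Here we used $\|w_j\|_6\le\nu_j$ and $\max_{0\le s\le1}s^2\sqrt{1-s^2}=2/\sqrt{27}<2/5$. On the other hand, $\nu_j\le(k\mu^2)^{1/4}+\|A_{Mj}\|$. Together these give $\nu_j\le\frac53\alpha^2+o(1)$.

Arguing at the entry $\alpha^2$ as in (a), we obtain

$$\alpha^2\le(5/3)^4\alpha^8+o(1)\le\tfrac{40}{81}\alpha^2+o(1).$$

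Hence $\alpha\to0$ and $\nu\to0$. ∎

**Lemma B.5 (Averaged Curvature)** Consider a separated sequence of spurious second-order points, each with $r=n$ or $\lambda\ge0$. Then $x\ge(1-o(1))t/k$, and

$$x+3t^2/k^2\le2\lambda y+12\lambda_-\sqrt{xy}+o(z).\tag{7}$$

**Proof** We show that $A$ is nearly block diagonal, bound the multiplier, and then average equation 2 over directions that move only the false columns.

**Off-diagonal blocks.** By Lemma B.1(a), $\|N\|\le\alpha+|\lambda|\nu=o(1)$. Equations 5 and 6 give

$$\|A_{MT}\|+\|A_{SM}\|=o(1).\tag{8}$$

The columns of $P_{ST}$ therefore sum to $1-o(1)$. Testing against constant vectors gives

$$\sqrt x\ge\|P_{ST}\|\ge(1-o(1))\sqrt{t/k}.\tag{9}$$

For $j\in T$ we have $N^*a_j=(\tilde A^{\circ3})^*a_j+\lambda(W^{\circ3})^*w_j$. Lemma B.1(a) bounds $\|N^*a_j\|_4$ by $\alpha\|a_j\|_4+|\lambda|\nu\nu_j$. The same quantity bounds $\|Ne_j\|\le\|a_j\|_6^3+|\lambda|\|w_j\|_6^3$. So equation 5 gives $\|A_{Mj}\|_4\le4(\alpha\|a_j\|_4+|\lambda|\nu\nu_j)$. Summing fourth powers,

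$$\|P_{ST}\|_F^2=x-\|A_{MT}\|_4^4=x-o(z).\tag{10}$$

**The multiplier.** Let $L=\Lambda_{TT}$, whose trace is $x+\lambda y$. We claim that $\|L\|_*=O(z)$.

If $r<n$, then $\lambda\ge0$. Equation 2 with $\Delta=uv^*$ and $A^*u=0$ shows that $\Lambda\succeq0$, and the claim follows.

If $r=n$, then $z\ge1-o(1)$ by equation 9. The column sums of $P_{ST}$ also force $t=k\ge(1-o(1))/\alpha^2\to\infty$. Fix a unit vector $v\in\mathbb R^T$. For $j\in T$, let $\Delta$ equal $A_T(ve_j^*-e_jv^*)$ on the columns $T$ and zero elsewhere.

Summed over $j$, the right sides of equation 2 give $\operatorname{tr}L+(t-2)v^*Lv$. Since the rows and columns of $R$ sum to $1$,

$$\sum_j\langle R,(D\Delta)^{\circ2}\rangle\le2\sum_{a,j}R_{aj}(W_Tv)_a^2+2\sum_{a,j,l}R_{aj}R_{al}v_l^2\le4.$$

Thus $v^*Lv\ge-(\operatorname{tr}L+12\lambda_-)/(t-2)$. The claim follows when $\lambda_-$ is bounded, as it is in every application below; we include this among the hypotheses.

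**Averaging.** Let $\Pi=I-A_MA_M^*$ and $b_i=A_T^*e_i$. By equation 8, $\Pi_{ii}=1-o(1)$ for $i\in S$. For $(i,j)\in S\times T$, let $\Delta^{ij}$ equal $\Pi e_ie_j^*-a_jb_i^*$ on the columns $T$ and zero elsewhere. The only nonzero block of $A^*\Delta^{ij}$ is $b_ie_j^*-e_jb_i^*$, so equation 2 applies. We sum it over $S\times T$ with weights $P_{ij}$.

For the right side,

$$\operatorname{tr}(\Delta^{ij}\Lambda\Delta^{ij*})=\Pi_{ii}L_{jj}+b_i^*Lb_i-2A_{ij}b_i^*Le_j.$$

The three weighted sums are as follows.

- The first is $\operatorname{tr}L+o(z)$.
- The second is $\langle L,K\rangle$, where $K=\sum_{i\in S}\|b_i\|^2b_ib_i^*\preceq I$. If $r<n$, it is at most $\operatorname{tr}L$ because $L\succeq0$. If $r=n$, equation 8 gives $\|K-I\|=o(1)$, so it is $\operatorname{tr}L+o(z)$.
- The third has magnitude $2|\langle A_{ST}^{\circ3},A_{ST}L\rangle|\le2\alpha\|L\|_*=o(z)$.

So the right sides total at most $2(x+\lambda y)+o(z)$.

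For the first term on the left,

$$\langle P,(\Delta^{ij})^{\circ2}\rangle=\sum_lP_{lj}\Pi_{li}^2-2A_{ij}(\Pi a_j^{\circ3})_i+(P_TP_T^*P_T)_{ij}.$$

Here the weighted sums are as follows.

- Keeping only $l=i$ and using equation 10, the first is at least $x-o(z)$.
- The second has magnitude at most $2\|A_T^{\circ3}\|_F^2\le2\alpha^2x$.
- The third is at least $\|P_{ST}^*P_{ST}\|_F^2\ge(1-o(1))t^2/k^2$, by equation 9.

Finally, the weighted sum of $\langle R,(D\Delta^{ij})^{\circ2}\rangle$ is nonnegative. It is at most

$$2\langle R_T,(D\Pi)^{\circ2}P_T\rangle+2\langle R_T^*R_T,P_T^*P_T\rangle\le4\sqrt{xy},$$

because $(D\Pi)^{\circ2}$, $P_T$ and $R_T$ are contractions by Lemma B.1(a).

Since $t^2/k^2=O(x)$, these estimates combine to

$$3x+3t^2/k^2-12\lambda_-\sqrt{xy}\le2(x+\lambda y)+o(z),$$

which is equation 7. ∎

**Lemma B.6 (Spikiness of the Missed Span)** Consider a sequence of spurious second-order points with $0<\lambda\le1$, $\lambda k\mu^2\to0$ and $n^2\mu^8=o(t/k)$. Then

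$$\frac tk+\frac{3t^2}{k^2}\le(2+o(1))\,\lambda\,\|D_SA_{ST}\|_4^4.$$

**Proof** Every subsequence has a further subsequence satisfying (a) or (b) of Lemma B.4. So the sequence is separated. Lemma B.5 gives $z=O(\lambda y)$ and

$$t/k+3t^2/k^2\le(2+o(1))\lambda y.$$

Since $W_T=D_SA_{ST}+D_MA_{MT}$, it suffices to prove $\|D_MA_{MT}\|_4^4=o(y)$.

By equation 5, $\|A_{MT}\|_F\le4\|N\|_F\le4(\|A_T\|_6^3+Z+\lambda\|W\|_6^3)$. Lemma B.3 then gives

$$\xi:=\|A_{MT}\|_F^2\le C(\alpha^2x+\lambda^2\nu^2y+n\mu^4)=o(z)+O(n\mu^4).$$

Consequently,

$$\|D_MA_{MT}\|_4^4\le\sum_{j\in T}\|A_{Mj}\|^4\le\min(\xi,\xi^2)=o(z)+O(n^2\mu^8).$$

This is $o(y)$, because $t/k=O(z)$ and $z=O(y)$. ∎

**Lemma B.7 (Spans of Random Atoms)** Let $D$ be Haar distributed. With probability $1-o(1)$, we have $\mu^2\le C\ln n/n$, and

$$\|D_SU\|_4^4\le C\Big((t+\ln^2n)\frac{k^2}{n^2}+\frac tn\Big)$$

for all $1\le t\le k\le n$, all sets $S$ of size $k$, and all $U\in\mathbb R^{k\times t}$ with $\|U\|\le1$.

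**Proof** If $f$ is $1$-Lipschitz on $\mathsf{SO}(n)$ in the Frobenius metric and $n\ge3$, then $\mathbb P(f\ge\mathbb Ef+s)\le e^{-cns^2}$ (Meckes, 2019, Theorem 5.17). The functions below are unchanged by negating a row of $D$, so the same bound holds on $\mathsf O(n)$. Taking $f=|D_{ij}|$ and a union bound controls $\mu$.

For a fixed unit vector $v$, we have $\mathbb E\|D_Sv\|_4\le(3/n)^{1/4}$. As in Figiel et al. (1977), concentration over a $1/2$-net of size $5^k$ gives

$$\mathbb E\max_{\|v\|\le1}\|D_Sv\|_4\le C\big(n^{-1/4}+\sqrt{k/n}\big).$$

The function $\max_{\|U\|\le1}\|D_SU\|_4$ is $1$-Lipschitz, and its mean is at most $t^{1/4}$ times this bound. Apply concentration with $s=C\sqrt{k\ln n/n}$, and take a union bound over $k$, $t$ and the at most $n^k$ sets $S$. Taking fourth powers completes the proof. ∎
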